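\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bphi}{\bar\phi}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Almost Every Kernel Bandit with Covariates\\ Is as Easy as Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-armed bandit with i.i.d.\ covariates when the mean reward of each arm is an unknown intercept plus an unknown function in a reproducing kernel Hilbert space (RKHS). Let $d_T$ be the number of eigendirections of the covariance operator that can be estimated from $T$ observations. For every bounded kernel and every covariate distribution, we show that the minimax regret, averaged over the intercepts, equals $d_T$ up to logarithmic factors. The lower bound holds even if the rewards of all arms are revealed. For any fixed reward functions and almost every choice of intercepts, our algorithm has regret $\tilde O(d_T)$ almost surely. With eigenvalue decay $\alpha$ and source exponent $\gamma$, this is $\tilde O(T^{1/(2\gamma\alpha+\alpha+1)})$, which is always below $\sqrt T$. No margin, density or diversity condition is imposed, and the errors need only have finite variance. The results follow from a bound for misspecified linear models in which the approximation error enters quadratically instead of linearly.
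\end{abstract}
\textbf{MSC 2020 subject classification:} Primary: 62L05; Secondary: 62G08, 68T05.\\
\textbf{Keywords and phrases:} Bandits with covariates, covariance operator, smoothed analysis, fast rates, misspecification, inverse probability weighting

\section{Introduction}
A physician who treats patients one after another sees each patient's characteristics, chooses a treatment, and learns the outcome of that treatment only. This is the multi-armed bandit with covariates (MABC). It appears harder than regression because information has a price: a treatment can be studied at no cost only on the patients for whom it is the best choice.

\citet{AS23} proposed to model the mean reward of each arm by a function in an RKHS. Their view is that, with i.i.d.\ covariates, regret should be governed by the spectrum of the covariance operator and the smoothness of the target, as the error of kernel regression is. Their kernel $\epsilon$-greedy algorithm has a sublinear bound of this kind, which is at best $T^{4/5}$ in infinite dimensions. In finite dimensions they improve it to nearly $\sqrt T$ under a margin condition, which says that near-ties between arms are rare. This leaves open whether the spectrum determines the regret, and how small the regret is in infinite dimensions when the arms have not been arranged to tie.

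We answer both questions without making any assumption on ties. The kernel, the covariate distribution and the reward functions are chosen arbitrarily. One unknown constant is then added to each arm, once and for all, and we ask what happens for typical values of these constants. The regret turns out to be $T$ times the \emph{squared} error of kernel regression, up to logarithmic factors. The worst-case theory gives $T$ times the error itself.

\subsection{Contributions}
Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of the covariance operator and let $\gamma\in[0,\frac12]$ be the source exponent, so that $\gamma=0$ corresponds to a ball of the RKHS. Define
\begin{equation}\label{eq:dT}
d_T:=\min\{d\ge1:\ T\eta_d^{1+2\gamma}\le d\}.
\end{equation}
\begin{itemize}
\item We determine the minimax regret, averaged over the intercepts, separately for each kernel and each covariate distribution. It lies between $d_T/200$ and $CL^2d_T\log^{11}T$, where $L$ is the number of arms (Theorems~\ref{thm:kernel} and~\ref{thm:lower}). The algorithm runs in polynomial time and knows neither the horizon, the covariate distribution nor the law of the intercepts.
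\item The upper bound holds for arbitrary independent intercepts. If $\omega$ is their concentration function, the regret is
\[
\tilde O\Big(\sqrt{Td_T}\;\omega\big(\sqrt{d_T/T}\big)\Big).
\]
The same algorithm therefore has regret $\tilde O(\sqrt{Td_T})$ for all intercepts and $\tilde O(d_T)$ for almost all of them. For two arms, we show that the dependence on $\omega$ is sharp and bound the Hausdorff dimension of the exceptional set (Theorem~\ref{thm:lower} and Corollary~\ref{cor:ae}).
\item For arbitrary bounded reward functions and $q$ features with $L^2$ approximation error $\varepsilon$, the averaged regret is $\tilde O(q+T\varepsilon^2)$ (Theorem~\ref{thm:features}). Worst-case bounds have the form $\sqrt{qT}+T\varepsilon$. The quadratic dependence on $\varepsilon$ is what makes the infinite-dimensional result possible.
\item The i.i.d.\ assumption cannot be dropped. If the covariates arrive in sorted order, the averaged regret can be at least of order $T^{1/3}$ for a kernel of rank one (Proposition~\ref{prop:order}).
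\end{itemize}

The difficulty is the following. The covariates at which two arms are within $h$ of each other typically have probability of order $h$. This thin band may nevertheless have as many dimensions as the whole problem, so it is too expensive to learn from exploration alone. One must extrapolate into it from the region where the arm is pulled at no cost, and extrapolation can carry the approximation error of that whole region into the band.

We bound both the bias and the variance in the band by the increment of one monotone set function across it. If the band moved through a fixed nested family of sets as the intercept varied, these increments would telescope. The estimated band does not move in this way, because the data collected depend on the intercept. Our algorithm limits this dependence by giving each stage only a randomly blurred version of the intercepts. Lemma~\ref{lem:avg} shows that the increments then telescope up to a constant factor.

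\subsection{Related work}
For kernel contextual bandits, \citet{Valko13} proved a bound $\tilde O((\tilde dT)^{1/2})$ in terms of an effective dimension $\tilde d$. Reductions to regression give the square root of $T$ times the cumulative squared error \citep{FR20,SX22}. Under misspecification they incur an additional term of order $T\varepsilon$ \citep{FGMZ20}, which regression-based policies cannot avoid in the worst case \citep{KHA21}. \citet{ZHFG23} remove this term when the misspecification is uniformly small relative to a minimum gap. \citet{MS26} give a worst-case lower bound for general kernels in bandits without covariates. \citet{ABS26} extend kernel $\epsilon$-greedy to single-index rewards and obtain rates down to $\tilde O(\sqrt T)$.

Rates below $\sqrt T$ are usually derived from a margin condition. In linear models it is combined with a condition ensuring that the covariates on which an arm is optimal span all directions \citep{GZ13,BBK21}. For H\"older classes it is combined with a density bounded above and below \citep{RZ10,PR13} and, for smoothness above one, with regularity of the decision regions \citep{HKM22}. These nonparametric analyses use local estimators whose bias is uniformly small. A general RKHS has no local structure, and its spectrum controls the bias only in $L^2$. Remark~\ref{rem:margin} shows that our rate does not follow from a margin condition.

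The closest precedent for averaging over instances is the $\log^2T$ Bayes regret of \citet{Lai87} for bandits without covariates. \citet{AKKCS23} proved finite-time versions, including one for linear bandits with a fixed finite action set. They bound the regret of each instance through its gap and then integrate. In our problem the minimum gap is typically zero. Our viewpoint is also that of smoothed analysis \citep{ST04}. Earlier smoothed analyses of linear contextual bandits perturb every covariate in every direction \citep{KMRWW18,SWB20}, whereas we perturb $L$ numbers in total.

Several ingredients are borrowed. Elimination in stages with separate samples is due to \citet{Auer02}. The log-determinant potential is standard \citep{APS11}, and increments of a residual sum of squares underlie the recursive residuals of \citet{BDE75}. Our estimator combines the inverse probability weighting used by \citet{AS23} with leverage score sampling \citep{AM15} and truncation \citep{Cat12,SYKL18}. Adding noise to limit dependence is familiar from adaptive data analysis \citep{DFHPRR15}, and removing it gradually from differential privacy \citep{KHP16}. The lower bound uses the representation of squared loss as a mixture of threshold losses \citep{Sch89}.

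\subsection{Organization}
Section~\ref{sec:setup} describes the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:est} bounds the estimation error near the decision boundary. Section~\ref{sec:regret} contains the upper and lower bounds on regret, and Section~\ref{sec:disc} discusses their limitations. The proofs are collected in Section~\ref{sec:proofs}.

\section{Background and problem setup}\label{sec:setup}
\subsection{Notations}
We write $I\{\cdot\}$ for an indicator, $(u)_+=\max\{u,0\}$, and $[u]_M$ for the projection of $u$ onto $[-M,M]$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. The letter $C$ denotes an absolute constant that may change from line to line. The symbol $\tilde O$ hides powers of $\log T$ and factors that do not depend on $T$.

\subsection{Problem setup}
The arms are $\cA=\{1,\dots,L\}$ with $L\ge2$. In round $t$ the decision-maker observes a covariate $X_t$ in a measurable space $\cX$, pulls an arm $a_t$, and receives
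\[
Y_t=\mu_{a_t}(X_t)+e_{t,a_t},\qquad \mu_a(x):=c_a+f_a(x).
\]
Both the intercepts $c=(c_1,\dots,c_L)$ and the functions $f=(f_1,\dots,f_L)$ are unknown.
\begin{description}
\item[(A1)] The vectors $(X_t,e_{t,1},\dots,e_{t,L})$ are i.i.d.\ with $X_t\sim P_X$, $\E[e_{t,a}|X_t]=0$ and $\E[e_{t,a}^2|X_t]\le1$. The $f_a$ are fixed measurable functions with $|f_a|\le1$.
\item[(A2)] The intercepts take values in $[-1,1]$. They are drawn once, independently of each other and of the covariates and errors.
\end{description}
Deterministic intercepts satisfy (A2). The spread of the intercepts is measured by the concentration functions
\[
\omega_a(h):=\sup_{v\in\R}\PP(|c_a-v|\le h),\qquad \omega:=\max_a\omega_a .
\]
When $L=2$, all results also hold with $\omega:=\omega_1$. We always have $\omega\le1$, and $\omega(h)\le h/\delta$ if each intercept is uniform on an interval of length $2\delta$. Covering a long interval by short ones gives
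\begin{equation}\label{eq:omega}
\omega(sh)\le2s\,\omega(h)\quad(s\ge1),\qquad \omega(h)\ge\tfrac12\min\{h,1\}.
\end{equation}

Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable RKHS $\cH$. The covariance operator $\Sigma=\E[k(\cdot,X_t)\otimes k(\cdot,X_t)]$ has trace at most one. Its eigenvalues $\eta_1\ge\eta_2\ge\cdots$ are padded with zeros if $\cH$ is finite-dimensional. The kernel results use the following source condition, for a known $\gamma\in[0,\frac12]$.
\begin{description}
\item[(A3)] Each $f_a$ belongs to $\mathcal B_\gamma:=\{\Sigma^\gamma w:\|w\|_\cH\le1\}$.
\end{description}
Functions in $\mathcal B_\gamma$ are bounded by one. Other known bounds on the kernel, the norms, the intercepts and the variance reduce to these by rescaling. The model of \citet{AS23} is the case $c=0$. The sequence $d_T$ in \eqref{eq:dT} is nondecreasing and satisfies $d_{2T}\le2d_T$. Since $\eta_d\le1/d$, it also satisfies $d_T\le\lceil\sqrt T\rceil$.

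\begin{definition}
The gap of arm $a$ at $x$ is $\Delta_a(x):=\max_b\mu_b(x)-\mu_a(x)$, and the regret is $R_T:=\sum_{t=1}^T\Delta_{a_t}(X_t)$. The expectation $\E R_T$ includes the draw of $c$.
\end{definition}

\section{Blurred-intercept algorithm and weighted estimator}\label{sec:alg}
\subsection{Blurred-intercept algorithm}
The algorithm runs in epochs $m=4,5,\dots$. Each epoch outputs a rule $\cX\to\cA$, which is the \emph{incumbent} during the next epoch. The first incumbent is arbitrary. In epoch $m$, put
\[
n=2^m,\qquad h_j=5m^{2-j}\quad(j\ge1),
\]
so that $h_2=5$ and $h_{j+1}=h_j/m\le h_j/4$.
\begin{enumerate}
\item \textbf{Choose features.} Follow the incumbent for $n$ rounds. Using only the covariates of these rounds, choose $\phi:\cX\to\R^q$ with $\sup_x\|\phi(x)\|\le1$. Put $\bphi=(1,\phi)$.
\item \textbf{Anchor the intercepts.} Pull each arm $2m+1$ times and let $\tilde c_a$ be the median of the rewards of arm $a$. The function to be estimated is $g_a:=\mu_a-\tilde c_a$.
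\item \textbf{Blur the anchors.} Draw $\xi_{a,i}$, for $a\in\cA$ and $1\le i\le m$, independently and uniformly from $[-1,1]$. Put
\[
c_{a,j}:=\tilde c_a-\sum_{i=j}^mh_i\xi_{a,i},\qquad 1\le j\le m+1 .
\]
\item \textbf{Refine in stages.} Start from $\hat g_{a,1}=0$. For $j=1,\dots,m$, do the following.
\begin{enumerate}
\item Define the scores $s_{a,j}(x):=\hat g_{a,j}(x)+c_{a,j}$ and the candidate arms
\begin{equation}\label{eq:cand}
\cA_j(x):=\{a:\ s_{a,j}(x)\ge\max_bs_{b,j}(x)-6h_j\}.
\end{equation}
Put $U_{a,j}:=\{x:a\in\cA_j(x)\}$. Split it into the \emph{free set} $F_{a,j}:=\{x:\cA_j(x)=\{a\}\}$ and the \emph{undecided set} $S_{a,j}:=U_{a,j}\setminus F_{a,j}$.
\item For each arm in turn, construct an estimator $\tilde g_{a,j}$ on $S_{a,j}$ as in Section~\ref{sec:ipw}.
\item Put $\hat g_{a,j+1}:=\hat g_{a,j}+[\tilde g_{a,j}-\hat g_{a,j}]_{h_{j+1}}$ on $S_{a,j}$, and $\hat g_{a,j+1}:=\hat g_{a,j}$ elsewhere.
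\end{enumerate}
\item \textbf{Output.} Return the rule that maximizes $s_{a,m+1}(x):=\hat g_{a,m+1}(x)+\tilde c_a$, breaking ties by index.
\end{enumerate}
The anchors need not be accurate. What matters is that $\tilde c_a=c_a+Z_a$, where $Z_a$ is a median of variables $f_a(X_t)+e_{t,a}$ and so does not depend on $c$. Hence $g_a=f_a-Z_a$, and a reward from arm $a$ minus $\tilde c_a$ does not depend on $c$ either.

\subsection{Inverse probability weighted ridge estimator}\label{sec:ipw}
Fix a stage $j$ and an arm $a$. Write $F=F_{a,j}$ and $V_0=S_{a,j}$, and put
\[
\vartheta=\frac{h_{j+2}^2}{1000m},\qquad M=\frac{h_{j+2}}{6m},\qquad \epsilon_i=\frac{2^i}{n}\quad(0\le i\le m).
\]
We make passes $i=0,\dots,m$, each of $n-1$ rounds, indexed here by $s=1,\dots,n-1$. In pass $i$, let $p(x)$ equal $1$ on $F$, $\epsilon_i$ on $V_i$, and $0$ elsewhere. In round $s$, draw a fresh uniform variable on $[0,1]$, called a coin, and let $B_s$ indicate that it is below $p(X_s)$. If $B_s=1$, pull arm $a$; we call this a \emph{requested} pull. Otherwise follow the incumbent and discard the reward.

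At the end of the pass, define for $x\in V_i$
\begin{gather*}
G(x)=I+\bphi(x)\bphi(x)^\top+\sum_{s:X_s\in F\cup V_i}\bphi(X_s)\bphi(X_s)^\top,\\
\tau_i(x)=\bphi(x)^\top G(x)^{-1}\bphi(x),\qquad w_s(x)=\bphi(x)^\top G(x)^{-1}\bphi(X_s).
\end{gather*}
Covariates with large leverage are deferred to the next pass: $V_{i+1}:=\{x\in V_i:\tau_i(x)>\vartheta\epsilon_i\}$. For $x\in V_i\setminus V_{i+1}$, set
\begin{equation}\label{eq:est}
\tilde g_{a,j}(x):=\sum_{s:X_s\in F\cup V_i}\left[w_s(x)\frac{B_s}{p(X_s)}(Y_s-\tilde c_a)\right]_M .
\end{equation}
On the remaining set $V_{m+1}$, put $\tilde g_{a,j}:=\hat g_{a,j}$.

Only the responses are weighted in \eqref{eq:est}. In contrast with the estimator of \citet{AS23}, the matrix $G(x)$ uses every covariate in $F\cup V_i$, whether or not the arm was pulled there.

\subsection{Implementation for a kernel}\label{sec:pca}
Let $\hat\Sigma$ be the empirical covariance operator of the $n$ covariates in step 1, with eigenvalues $\hat\eta_1\ge\hat\eta_2\ge\cdots$ and orthonormal eigenvectors $\hat v_l\in\cH$. Let $\hat d$ be the smallest minimizer of $d+n\hat\eta_d^{1+2\gamma}$ over $1\le d\le n$. We take $q=\hat d-1$ and $\phi=(\hat v_1,\dots,\hat v_q)$. Bessel's inequality gives $\|\phi(x)\|^2\le k(x,x)\le1$.

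These features are computed from the $n\times n$ Gram matrix. The sets and functions in step 4 are needed only at observed covariates, where they can be evaluated stage by stage from the stored passes. The first $T$ rounds therefore take time polynomial in $T$ and $L$.

\section{Estimation error near the decision boundary}\label{sec:est}
The complexity of a feature map at sample size $n$ is
\[
\mathcal C_n(\phi):=1+q+\max_a\inf_{\theta\in\R^q}\Big\{n\|f_a-\theta^\top\phi\|_{L^2(P_X)}^2+\|\theta\|^2\Big\}.
\]
Let $N_{a,j}$ be the number of requested pulls of arm $a$ in stage $j$ whose covariate lies in $S_{a,j}$. These are the exploratory pulls. The set on which the stage misses its target accuracy is
\[
E_{a,j}:=\{x\in S_{a,j}:\ |\tilde g_{a,j}(x)-g_a(x)|>h_{j+2}\}.
\]

\begin{theorem}\label{thm:est}
Assume \textup{(A1)} and \textup{(A2)}. Fix an epoch $m$ and $D\ge1$, and let $\cG$ be the event that $\mathcal C_n(\phi)\le D$ and $\max_a|Z_a|\le4$. For all $a\in\cA$ and $1\le j\le m$,
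\begin{align*}
\E\big[I\{\cG\}P_X(E_{a,j})\big]&\le\frac1n+C\,\omega(h_j)\min\Big\{1,\frac{m^6D}{nh_j^2}\Big\},\\
\E\big[I\{\cG\}N_{a,j}\big]&\le1+C\,\omega(h_j)\min\Big\{n,\frac{m^7D}{h_j^2}\Big\}.
\end{align*}
\end{theorem}

A regression estimator with squared error $D/n$ errs by more than $h$ on a set of probability at most $D/(nh^2)$. Up to logarithmic factors, the theorem says that only a fraction $\omega(h)$ of this amount falls in the undecided set, although that set is chosen from the data. The number of exploratory pulls is reduced by the same factor.

\section{Regret analysis}\label{sec:regret}
The first regret bound makes no smoothness assumption.

\begin{theorem}\label{thm:features}
Assume \textup{(A1)} and \textup{(A2)}. Let $T\ge2$ and $D\ge1$, and suppose that $\PP(\mathcal C_n(\phi)>D)\le1/n$ in every epoch with $n\le T$. Then
\[
\E R_T\le CL^2(\log T)^{10}\sqrt{TD}\;\omega\big(\sqrt{D/T}\big).
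\]
\end{theorem}

\begin{remark}
Fix $\phi$ and suppose that $\|f_a-\theta_a^\top\phi\|_{L^2(P_X)}\le\varepsilon$ with $\|\theta_a\|\le1$. If each intercept is uniform on an interval of length $2\delta$, then
\[
\E R_T\le CL^2(\log T)^{10}\,\frac{1+q+T\varepsilon^2}{\delta}.
\]
The approximation may be poor pointwise, and the covariance of the features may be singular.
\end{remark}

Our main result combines Theorem~\ref{thm:features} with the features of Section~\ref{sec:pca}.

\begin{theorem}\label{thm:kernel}
Assume \textup{(A1)--(A3)} and use the features of Section~\ref{sec:pca}. For all $T\ge2$,
\[
\E R_T\le CL^2(\log T)^{11}\sqrt{Td_T}\;\omega\big(\sqrt{d_T/T}\big).
\]
In particular, $\E R_T\le CL^2(\log T)^{11}\sqrt{Td_T}$ for every deterministic $c$. If each intercept is uniform on an interval of length $2\delta$, then $\E R_T\le CL^2(\log T)^{11}d_T/\delta$.
\end{theorem}

The algorithm does not depend on the law of $c$, so the theorem has consequences for individual, nonrandom instances.

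\begin{corollary}\label{cor:ae}
Assume \textup{(A1)} and \textup{(A3)}, and use the algorithm of Theorem~\ref{thm:kernel}.
\begin{enumerate}
\item[(i)] For Lebesgue-almost every $c\in[-1,1]^L$, almost surely $R_T=o(d_T\log^{13}T)$.
\item[(ii)] Let $L=2$, fix $c_2$, and suppose that $d_T=O(T^\beta)$ with $0\le\beta<1$. For $0<s<1$, the set of $c_1\in[-1,1]$ for which
\[
\limsup_{T\to\infty}\frac{\log(1+\E[R_T|c])}{\log T}>1-\frac{(1+s)(1-\beta)}2
\]
has Hausdorff dimension at most $s$.
\end{enumerate}
\end{corollary}

\begin{remark}
Suppose that $\eta_l=O(l^{-\alpha})$ with $\alpha>1$, as in \citet{AS23}. Then $d_T=O(T^\beta)$ with
\[
\beta=\frac1{2\gamma\alpha+\alpha+1}<\frac12 .
\]
The regret is $\tilde O(T^\beta)$ for almost all intercepts, and its expectation is $\tilde O(T^{(1+\beta)/2})$ for all intercepts. Here $T^{\beta-1}$ is the minimax squared error of regression \citep{CD07}. For example, if $\alpha=2$ and $\gamma=\frac12$, the bound for kernel $\epsilon$-greedy is $T^{5/6}$, our worst-case bound is $T^{3/5}$, and the regret for almost all intercepts is $T^{1/5}$, up to logarithmic factors. If the eigenvalues decay like $\exp(-l^{b})$ for some $b>0$, the regret is polylogarithmic for almost all intercepts.
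\end{remark}

\subsection{Lower bounds}
For $\eta_l>0$, let $v_l$ be the corresponding unit eigenvector of $\Sigma$. The functions $\varphi_l:=v_l/\sqrt{\eta_l}$ are orthonormal in $L^2(P_X)$.

\begin{theorem}\label{thm:lower}
Fix any $k$, $P_X$ and $\gamma$ as in Section~\ref{sec:setup}. Let the errors be independent standard normal variables, independent of the covariates. The following hold for every algorithm, even one that knows $P_X$ and observes the rewards of all arms after each round.
\begin{enumerate}
\item[(i)] If $c$ is uniform on $[-1,1]^L$, then $\sup_{f\in\mathcal B_\gamma^L}\E R_T\ge d_T/200$ for all $T\ge1$.
\item[(ii)] Let $L=2$, let $c_1$ have any law on $[-\frac12,\frac12]$, and suppose that $\sup_l\int\varphi_l^4\,dP_X\le\kappa_4$. There are $\kappa_0>0$ and $T_0$, depending only on $\kappa_4$, such that if $T\ge T_0$ and $d_T\ge2$, then
\[
\sup_{c_2\in[-1,1]}\ \sup_{f\in\mathcal B_\gamma^2}\E R_T\ge\kappa_0\sqrt{Td_T}\;\omega_1\big(\sqrt{d_T/T}\big).
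\]
\end{enumerate}
\end{theorem}

Thus, for uniform intercepts, $T\ge2$ and each individual pair $(k,P_X)$,
\[
\frac{d_T}{200}\ \le\ \inf_{\text{algorithms}}\ \sup_{f\in\mathcal B_\gamma^L}\E R_T\ \le\ CL^2d_T\log^{11}T .
\]
No decay rate is assumed for the eigenvalues, and the eigenfunctions play no role. For fixed $L$, bandit feedback costs at most a polylogarithmic factor. The moment condition in (ii) holds, for example, for translation-invariant kernels on a torus with uniform covariates.

\begin{remark}\label{rem:margin}
Uniform intercepts imply a margin condition on average, since $\E P_X(|\mu_1-\mu_2|\le l)\le l$. A margin condition alone does not give our rate. Take $\cX=\{0,1\}$, $k(x,x')=I\{x=x'\}$, $\gamma=0$ and $P_X(\{1\})=h:=T^{-1/3}\le\frac12$. Let $c=0$, $f_2=0$, $f_1(0)=\frac12$ and $f_1(1)=\pm h$. Both instances satisfy $P_X(|\mu_1-\mu_2|\le l)\le2l$ for all $l$, and $d_T\le3$. With standard normal errors, the Kullback--Leibler divergence between the laws of the data is at most $2Th^3=2$. Every algorithm therefore has regret at least of order $Th^2=T^{1/3}$ on one of them.
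\end{remark}

The last result shows why the covariates are assumed to be i.i.d.

\begin{proposition}\label{prop:order}
Let $L=2$, $\cX=[0,1]$, $k(x,x')=xx'$, $f_1(x)=x$ and $f_2=0$. Let the errors be independent standard normal variables and let $c$ be uniform on $[-1,1]^2$. If $X_t=t/T$ for $t\le T$ and $T\ge64$, then every algorithm with bandit feedback has $\E R_T\ge T^{1/3}/C$.
\end{proposition}

\section{Discussion}\label{sec:disc}
Once the regret is averaged over one intercept per arm, the spectrum of the covariance operator determines its minimax order. Several limitations remain. The upper and lower bounds differ by a factor $L^2\log^{11}T$, the constants are large, and we make no claim about practical performance. The lower bound is minimax over the functions $f_a$, so particular functions can be easier. The algorithm needs a valid source exponent, although $\gamma=0$ may always be used. The proof also requires that the law of the errors not depend on the intercepts, which excludes Bernoulli rewards. We do not know whether a simpler algorithm, without blurring, attains the same rate.

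\section{Proofs}\label{sec:proofs}
We begin with two lemmas. Fix $\phi$ and a bounded function $g$, let $X_1,\dots,X_n$ be i.i.d.\ from $P_X$, and write $\bphi_s=\bphi(X_s)$. For measurable $A\subset\cX$, define
\[
G_A=I+\sum_{s:X_s\in A}\bphi_s\bphi_s^\top,\qquad
J_A(\theta)=\|\theta\|^2+\sum_{s:X_s\in A}\big(g(X_s)-\theta^\top\bphi_s\big)^2 .
\]
The minimizer of $J_A$ is $\theta_A=G_A^{-1}\sum_{s:X_s\in A}\bphi_sg(X_s)$. Our potential is
\begin{equation}\label{eq:pot}
\Psi_g(A):=\E\big[\log\det G_A+J_A(\theta_A)\big].
\end{equation}
It is nonnegative and nondecreasing under inclusion.

\begin{lemma}\label{lem:pot}
Let $F$ and $V$ be disjoint and let $A=F\cup V$. Then
\[
n\,\E\Big[I\{X_n\in V\}\Big(\bphi_n^\top G_A^{-1}\bphi_n+\big(g(X_n)-\theta_A^\top\bphi_n\big)^2\Big)\Big]\le\Psi_g(A)-\Psi_g(F).
\]
\end{lemma}
\begin{proof}
Applying $1-z\le-\log z$ to the eigenvalues of $G_A^{-1/2}G_FG_A^{-1/2}$ gives
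\[
\sum_{s:X_s\in V}\bphi_s^\top G_A^{-1}\bphi_s=\tr\big(I-G_A^{-1/2}G_FG_A^{-1/2}\big)\le\log\det G_A-\log\det G_F .
\]
Since $\theta_F$ minimizes $J_F$,
\[
\sum_{s:X_s\in V}\big(g(X_s)-\theta_A^\top\bphi_s\big)^2=J_A(\theta_A)-J_F(\theta_A)\le J_A(\theta_A)-J_F(\theta_F).
\]
Add the two inequalities and take expectations. The indices $s=1,\dots,n$ contribute equally by exchangeability.
\end{proof}

The second lemma explains the blurring. We apply it to $P_X$ and to the potentials \eqref{eq:pot}. For these set functions, the measurability needed below follows from Fubini's theorem.

\begin{lemma}\label{lem:avg}
Assume \textup{(A2)}. Fix an epoch, and condition on the covariates, errors and coins of all rounds. Let $\Psi$ be a set function with values in $[0,\bar\Psi]$ that is nondecreasing under inclusion and does not depend on $c$ or $\xi$. Then, for all $a\in\cA$ and $1\le j\le m$,
\[
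\E_{c,\xi}\big[\Psi(U_{a,j})-\Psi(F_{a,j})\big]\le9e^{11}\,\bar\Psi\,\omega(h_j).
\]
\end{lemma}
\begin{proof}
\emph{Dependence on the intercepts.} The division of time into epochs, stages and passes is deterministic. The conditioning fixes $\phi$ and every $Z_b$. A requested pull of arm $b$ in round $t$ enters \eqref{eq:est} through
\[
Y_t-\tilde c_b=f_b(X_t)+e_{t,b}-Z_b,
\]
which is also fixed. The requests in stage $i$ are determined by $(\hat g_{b,i},c_{b,i})_{b\in\cA}$, and no other rewards are used in that stage. By induction, $(\hat g_{b,i})_{b\in\cA}$ depends on $(c,\xi)$ only through the numbers $c_{b,l}$ with $b\in\cA$ and $l<i$.

Condition further on $c_b$ and $(\xi_{b,i})_i$ for all $b\ne a$, and write $u_i=c_{a,i}$. Define
\[
H_i(x)=\hat g_{a,i}(x)-\max_{b\ne a}\{\hat g_{b,i}(x)+\tilde c_b\},\qquad
\psi_i(v)=\Psi\big(\{x:H_i(x)+v\ge0\}\big).
\]
The function $\psi_i$ is nondecreasing and is determined by $u_1,\dots,u_{i-1}$. The truncation in step 4(c) gives $|H_{i+1}-H_i|\le2h_{i+1}$, so
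\begin{equation}\label{eq:sandwich}
\psi_i(v-2h_{i+1})\le\psi_{i+1}(v)\le\psi_i(v+2h_{i+1}).
\end{equation}
Consider the difference $s_{a,j}-\max_{b\ne a}s_{b,j}$. The set $U_{a,j}$ is where it is at least $-6h_j$, and $F_{a,j}$ is where it exceeds $6h_j$. It is within $2h_j$ of $H_j+u_j$, because $|c_{b,j}-\tilde c_b|\le\sum_{i\ge j}h_i\le2h_j$. Therefore
\begin{equation}\label{eq:band}
\Psi(U_{a,j})-\Psi(F_{a,j})\le\psi_j(u_j+9h_j)-\psi_j(u_j-9h_j).
\end{equation}

\emph{Change of measure.} The variable $u_j$ is the sum of $c_a-h_j\xi_{a,j}$ and an independent variable. It therefore has a density bounded by $\omega_a(h_j)/(2h_j)$. It is independent of $\xi_{a,1},\dots,\xi_{a,j-1}$, and $u_i=u_{i+1}-h_i\xi_{a,i}$. Define $\sigma$-finite measures on $\R^i$ by
\[
\nu_i(du_1\cdots du_i)=du_1\prod_{l=1}^{i-1}\frac{I\{|u_{l+1}-u_l|\le h_l\}}{2h_l}\,du_{l+1}.
\]
The law of $(u_1,\dots,u_j)$ is then at most $\omega_a(h_j)/(2h_j)$ times $\nu_j$. For $r>0$, put
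\[
W_i(r)=\frac1{2r}\int\big[\psi_i(u_i+r)-\psi_i(u_i-r)\big]\,d\nu_i .
\]
By \eqref{eq:band}, the conditional expectation of $\Psi(U_{a,j})-\Psi(F_{a,j})$ is at most $9\,\omega_a(h_j)W_j(9h_j)$.

\emph{Recursion.} For a bounded nondecreasing $\psi$ and $y<z$,
\begin{equation}\label{eq:tele}
\int_y^z[\psi(v+r)-\psi(v-r)]\,dv=\int_{z-r}^{z+r}\psi-\int_{y-r}^{y+r}\psi\le2r\,[\psi(z+r)-\psi(y-r)].
\end{equation}
Since $\psi_1$ does not depend on $u_1$, this gives $W_1(r)\le\bar\Psi$ for every $r$. Since $\psi_{i+1}$ does not depend on $u_{i+1}$, we may also use \eqref{eq:tele} to integrate $u_{i+1}$ over $[u_i-h_i,u_i+h_i]$. Together with \eqref{eq:sandwich}, this gives
\[
W_{i+1}(r)\le\frac1{2h_i}\int\big[\psi_{i+1}(u_i+h_i+r)-\psi_{i+1}(u_i-h_i-r)\big]\,d\nu_i\le\frac{r'}{h_i}W_i(r'),
\]
where $r'=h_i+r+2h_{i+1}$. If $r\le9h_{i+1}$, then $r'\le(1+11/m)h_i\le9h_i$. Iterating from $i=j-1$ down to $i=1$, we obtain
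\[
W_j(9h_j)\le(1+11/m)^{j-1}\bar\Psi\le e^{11}\bar\Psi .
\]
This proves the lemma with $\omega_a$ in place of $\omega$.

If $L=2$, then $U_{2,j}=\cX\setminus F_{1,j}$ and $F_{2,j}=\cX\setminus U_{1,j}$. The result for arm 1, applied to $A\mapsto\bar\Psi-\Psi(\cX\setminus A)$, gives the bound for arm 2 with $\omega_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}
The event $\cG$ is determined by the covariates and errors of steps 1 and 2. On $\cG$ we have $|g_a|\le5$. Moreover, $\log\det G_\cX\le(q+1)\log(1+2n)\le(q+1)m$. Evaluating $J_\cX$ at $(-Z_a,\theta)$ and optimizing over $\theta$ gives
\begin{equation}\label{eq:total}
\Psi_{g_a}(\cX)\le m\,\mathcal C_n(\phi)+16\le5mD .
\end{equation}
Condition on $c$, $\xi$ and the history before stage $j$, and suppose that $\cG$ holds. Write $\E_j$ for this conditional expectation, and put
\[
\Gamma=\Psi_{g_a}(U_{a,j})-\Psi_{g_a}(F_{a,j}),\qquad b=h_{j+2}=h_j/m^2 .
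\]

\emph{Leverage and bias.} In pass $i$, define the noiseless fit
\[
\bar g_i(x)=\tau_i(x)g_a(x)+\sum_{s:X_s\in F\cup V_i}w_s(x)g_a(X_s),\qquad x\in V_i .
\]
The set $V_i$ is determined before the pass. Apply Lemma~\ref{lem:pot} with $V=V_i$ to the $n-1$ covariates of the pass and one independent covariate $X_n$. On $\{X_n\in V_i\}$ we have $G(X_n)=G_{F\cup V_i}$ and $\bar g_i(X_n)=\theta_{F\cup V_i}^\top\bphi(X_n)$. Since $F\cup V_i\subset U_{a,j}$,
\begin{equation}\label{eq:loo}
\E_j\int_{V_i}\big[\tau_i+(\bar g_i-g_a)^2\big]\,dP_X\le\frac\Gamma n .
\end{equation}
Markov's inequality gives $\E_jP_X(V_{i+1})\le\Gamma/(n\vartheta\epsilon_i)$. We have $n\epsilon_0=1$, $\epsilon_i=2\epsilon_{i-1}$ and $\sum_i\epsilon_i\le2$. Hence
\begin{equation}\label{eq:pulls}
\E_jN_{a,j}\le\sum_{i=0}^mn\epsilon_i\,\E_jP_X(V_i)\le\min\Big\{2nP_X(S_{a,j}),\ 1+\frac{2m\Gamma}{\vartheta}\Big\}.
\end{equation}

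\emph{Stochastic error.} Condition also on the history before pass $i$ and on the covariates of that pass. These determine $V_{i+1}$. Fix $x\in V_i\setminus V_{i+1}$, and let $\zeta_s$ be the term of \eqref{eq:est} before truncation. The $\zeta_s$ are independent with means $w_s(x)g_a(X_s)$. The definition of $G(x)$ gives $\sum_sw_s(x)^2\le\tau_i(x)\le\vartheta\epsilon_i$. Since $p(X_s)\ge\epsilon_i$, and the centered rewards have conditional second moments at most $26$,
\[
\sum_s\E\zeta_s^2\le26\vartheta .
\]
The inequality $\exp([z]_1)\le1+z+z^2$ holds for every real $z$. Thus, for either sign,
\[
\E\exp\Big(\pm\frac1M\sum_s\big([\zeta_s]_M-\E\zeta_s\big)\Big)\le\exp\Big(\frac{26\vartheta}{M^2}\Big).
\]
By Markov's inequality, outside an event of probability at most $2e^{-m}\le1/n$,
\[
\Big|\tilde g_{a,j}(x)-\sum_s\E\zeta_s\Big|\le\frac{26\vartheta}M+mM\le\frac b3 .
\]
Also $|\tau_i(x)g_a(x)|\le5\vartheta\le b/3$, because $b\le5/4$. Hence $|\tilde g_{a,j}(x)-\bar g_i(x)|\le2b/3$ outside this event.

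A point $x\in E_{a,j}$ must therefore lie in $V_{m+1}$, or lie in some $V_i\setminus V_{i+1}$ where either the exceptional event occurs or $|\bar g_i(x)-g_a(x)|>b/3$. The sets $V_i\setminus V_{i+1}$ are disjoint and $\epsilon_m=1$. By \eqref{eq:loo},
\begin{equation}\label{eq:fail}
\E_jP_X(E_{a,j})\le\min\Big\{P_X(S_{a,j}),\ \frac{\Gamma}{n\vartheta}+\frac1n+\frac{9(m+1)\Gamma}{nb^2}\Big\}.
\end{equation}

\emph{Averaging.} The event $\cG$ and the set function $\Psi_{g_a}$ are fixed by the conditioning in Lemma~\ref{lem:avg}. Applying that lemma to $\Psi_{g_a}$ and to $P_X$, and using \eqref{eq:total}, we get
\[
\E[I\{\cG\}\Gamma]\le CmD\,\omega(h_j),\qquad \E P_X(S_{a,j})\le C\omega(h_j).
\]
Substitute these bounds into \eqref{eq:pulls} and \eqref{eq:fail}, using $1/\vartheta=1000m^5/h_j^2$ and $1/b^2=m^4/h_j^2$. \qed

\subsection{Proof of Theorem~\ref{thm:features}}
We first bound the gaps of the candidate arms. Define $\cA_{m+1}$ and the corresponding sets by \eqref{eq:cand}, and put
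\[
\Lambda_j(x):=12\sum_{i<j}h_i\sum_{b\in\cA}I\{x\in E_{b,i}\}.
\]

\begin{lemma}\label{lem:gap}
Suppose that $\max_a|Z_a|\le4$. For $1\le j\le m+1$ and $a\in\cA_j(x)$,
\[
\Delta_a(x)\le12h_jI\{x\in S_{a,j}\}+\Lambda_j(x).
\]
\end{lemma}
\begin{proof}
Each score changes by at most $h_i+h_{i+1}$ from stage $i$ to stage $i+1$. Since $6h_{i+1}+2(h_i+h_{i+1})\le6h_i$, we have $\cA_{i+1}(x)\subset\cA_i(x)$. These sets are nonempty, and $x\in S_{a,i}$ exactly when $a\in\cA_i(x)$ and $|\cA_i(x)|\ge2$. Hence $S_{a,i+1}\subset S_{a,i}$. Put $\cA_0(x)=\cA$ and $S_{a,0}=\cX$.

Suppose first that $\Lambda_j(x)=0$. We claim that for $1\le i\le j$ and every arm $b$,
\begin{equation}\label{eq:acc}
x\in S_{b,i-1}\quad\Longrightarrow\quad|\hat g_{b,i}(x)-g_b(x)|\le h_{i+1}.
\end{equation}
For $i=1$ this holds because $|g_b|\le5=h_2$. Suppose it holds for some $i<j$, and let $x\in S_{b,i}$. The interval $\hat g_{b,i}(x)\pm h_{i+1}$ then contains $g_b(x)$. The value $\hat g_{b,i+1}(x)$ is the projection of $\tilde g_{b,i}(x)$ onto this interval. Its error is thus at most that of $\tilde g_{b,i}(x)$, which is at most $h_{i+2}$ because $x\notin E_{b,i}$. This proves \eqref{eq:acc}.

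Let $a^*$ be optimal at $x$. We show by induction on $i\le j$ that $a^*\in\cA_i(x)$ and that all arms in $\cA_i(x)$ have gap at most $12h_i$. If $\cA_{i-1}(x)=\{a^*\}$, then $\cA_i(x)=\{a^*\}$. Otherwise \eqref{eq:acc} applies to every $b\in\cA_{i-1}(x)$ and gives
\[
|s_{b,i}(x)-\mu_b(x)|\le h_{i+1}+2h_i\le3h_i .
\]
The arm with the highest score lies in $\cA_{i-1}(x)$, so the score of $a^*$ is within $6h_i$ of the highest, and $a^*\in\cA_i(x)$. Every $b\in\cA_i(x)$ satisfies $\mu_b(x)\ge s_{a^*,i}(x)-9h_i\ge\mu_{a^*}(x)-12h_i$. This completes the induction. If $a\in\cA_j(x)$ and $x\notin S_{a,j}$, then $a=a^*$. The lemma follows when $\Lambda_j(x)=0$.

If $\Lambda_j(x)>0$, let $i<j$ be the first stage with $x\in\bigcup_bE_{b,i}$. Then $\Lambda_i(x)=0$ and $a\in\cA_i(x)$, so $\Delta_a(x)\le12h_i\le\Lambda_j(x)$.
\end{proof}

Put $Q=\sqrt{TD}\,\omega(\sqrt{D/T})$. By \eqref{eq:omega}, $Q\ge\frac12$. Monotonicity of $\omega$ for $h\le\sqrt{D/T}$, and \eqref{eq:omega} for larger $h$, give
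\begin{equation}\label{eq:balance}
\omega(h)\min\{Th,D/h\}\le2Q\qquad\text{for all }h>0 .
\end{equation}
All gaps are at most $4$, so we may assume $T\ge16$. Epoch $m$ has
\[
n+L(2m+1)+Lm(m+1)(n-1)
\]
rounds, a number between $2n$ and $CLm^2n$. Every epoch begun by time $T$ therefore has $n\le T$. Fix such an epoch. Since gaps are nonnegative, we may suppose that it runs to completion.

If $|Z_a|>4$, at least $m+1$ of the $2m+1$ errors of arm $a$ in step 2 exceed $3$ in absolute value. By Chebyshev's inequality, this has probability at most $2^{2m+1}9^{-m-1}\le1/n$. Thus $\PP(\cG^c)\le(L+1)/n$. We also have $\sum_jh_j\le7m$ and $h_{m+1}\le5/n$. Theorem~\ref{thm:est} and \eqref{eq:balance} now give
\begin{gather}
\ell_m:=\E\Big[I\{\cG\}\int\Lambda_{m+1}\,dP_X\Big]+4\PP(\cG^c)+12h_{m+1}\le\frac{CLm^7Q}{n},\label{eq:ell}\\
\sum_{a\in\cA}\sum_{j=1}^mh_j\,\E[I\{\cG\}N_{a,j}]\le CLm^8Q.\label{eq:explore}
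\end{gather}
The output rule selects an arm in $\cA_{m+1}(x)$. By Lemma~\ref{lem:gap}, its expected gap at a new covariate is at most $\ell_m$. Put $\ell_3=4$.

There are three kinds of rounds in epoch $m$. Those in step 2 cost at most $4L(2m+1)$ in total. Following the incumbent costs at most $\ell_{m-1}$ per round in expectation. A requested pull of arm $a$ in stage $j$ has $X_t\in U_{a,j}$, so on $\cG$ it costs at most $12h_jI\{X_t\in S_{a,j}\}+\Lambda_j(X_t)$. The first terms are summed in \eqref{eq:explore}. The function $\Lambda_j$ and the event $\cG$ are determined before stage $j$, and $\Lambda_j\le\Lambda_{m+1}$. Hence the second term and the event $\cG^c$ together cost at most $\ell_m$ per round in expectation.

By \eqref{eq:ell} and \eqref{eq:explore}, the expected regret of the epoch is at most
\[
4L(2m+1)+CLm^2n(\ell_{m-1}+\ell_m)+CLm^8Q\le CL^2m^9Q .
\]
Summing over $m\le\log_2T$ proves the theorem. \qed

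\subsection{Proof of Theorem~\ref{thm:kernel}}
We use the following form of Theorem 7.3.1 of \citet{Tropp15}. Let $\Xi_s$ be independent centered symmetric random matrices with $\|\Xi_s\|\le u$ and $\sum_s\E\Xi_s^2\preceq V$, and let $v=\|V\|$. For $t\ge\sqrt v+u/3$,
\[
\PP\Big(\Big\|\sum_s\Xi_s\Big\|\ge t\Big)\le\frac{8\tr V}{v}\exp\Big(-\frac{t^2}{2v+2ut/3}\Big).
\]
Put $\lambda=30m/n$ and
\[
\Xi_s=n^{-1}(\Sigma+\lambda I)^{-1/2}\big(k(\cdot,X_s)\otimes k(\cdot,X_s)-\Sigma\big)(\Sigma+\lambda I)^{-1/2}.
\]
The inequality does not involve the dimension, so it applies to these compact operators by compressing to finitely many eigenvectors of $\Sigma$ and passing to the limit. We have $\|\Xi_s\|\le u:=1/(30m)$ and $\sum_s\E\Xi_s^2\preceq u\Sigma(\Sigma+\lambda I)^{-1}$. Let $V$ be the last operator with its largest eigenvalue raised to $u$. Then $v=u$ and $\tr V/v\le1+1/\lambda\le n$. Taking $t=\frac12$, we find that with probability at least $1-8ne^{-3m}\ge1-1/n$,
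\begin{equation}\label{eq:cov}
\hat\Sigma\preceq\tfrac32\Sigma+\tfrac12\lambda I,\qquad \Sigma\preceq2\hat\Sigma+\lambda I .
\end{equation}

Suppose \eqref{eq:cov} holds. Then $\hat\eta_l\le\frac32\eta_l+\frac12\lambda$ for every $l$. Since $\lambda\le8$, we have $n\lambda^{1+2\gamma}\le Cm$. The definition of $\hat d$ gives
\begin{equation}\label{eq:dhat}
\hat d+n\hat\eta_{\hat d}^{1+2\gamma}\le d_n+n\hat\eta_{d_n}^{1+2\gamma}\le C(d_n+m).
\end{equation}
Let $\Pi$ be the projection in $\cH$ onto the orthogonal complement of $\hat v_1,\dots,\hat v_q$, and put $\varrho=2\hat\eta_{\hat d}+\lambda$. For a unit vector $z$ in the range of $\Pi$, \eqref{eq:cov} gives $\langle z,\Sigma z\rangle_\cH\le\varrho$. Since $2\gamma\le1$, Jensen's inequality gives $\langle z,\Sigma^{2\gamma}z\rangle_\cH\le\varrho^{2\gamma}$. Thus $\|\Sigma^{1/2}\Pi\|^2\le\varrho$ and $\|\Pi\Sigma^\gamma\|^2\le\varrho^{2\gamma}$.

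Take $\theta=(\langle f_a,\hat v_l\rangle_\cH)_{l\le q}$. Then $\|\theta\|\le1$ and $f_a-\theta^\top\phi=\Pi f_a$. By (A3),
\[
\|f_a-\theta^\top\phi\|_{L^2(P_X)}^2=\|\Sigma^{1/2}\Pi f_a\|_\cH^2\le\|\Sigma^{1/2}\Pi\|^2\,\|\Pi\Sigma^\gamma\|^2\le\varrho^{1+2\gamma}.
\]
Together with \eqref{eq:dhat}, this gives $\mathcal C_n(\phi)\le C(d_n+m)\le Cd_T\log T$ whenever $n\le T$. Apply Theorem~\ref{thm:features} with $D=Cd_T\log T$, and use \eqref{eq:omega} to take the logarithm out of $\omega$. \qed

\subsection{Proof of Corollary~\ref{cor:ae}}
(i) Let $c$ be uniform on $[-1,1]^L$. By Theorem~\ref{thm:kernel}, the series $\sum_{l\ge1}R_{2^l}/(l^{13}d_{2^l})$ has finite expectation. For almost every $c$, its terms therefore tend to zero almost surely. The claim follows because $R_T$ is nondecreasing and $d_{2T}\le2d_T$.

(ii) The set in question is Borel. Suppose its dimension exceeds $s$. By Frostman's lemma \citep[Theorem 8.8]{Mat95}, it carries a probability measure that gives mass at most $Kh^s$ to every interval of radius $h$, for some finite $K$. Draw $c_1$ from this measure and put $\beta'=1-(1+s)(1-\beta)/2$. Theorem~\ref{thm:kernel}, with $\omega=\omega_1$, gives $\E R_T=O(T^{\beta'}\log^{11}T)$. The argument in (i) gives $\E[R_T|c]=o(T^{\beta'}\log^{13}T)$ for almost every $c_1$ under this measure. This contradicts the definition of the set. \qed

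\subsection{Proof of Theorem~\ref{thm:lower}}
In (i), taking $f=0$ shows that the first round alone costs $\E\max_ac_a\ge\frac13$. We may therefore assume in both parts that $d:=d_T-1\ge1$. Then $T\eta_d^{1+2\gamma}>d$.

Let $f_b=0$ for $b\ge2$ and $f_1=\sum_{l\le d}\theta_l\varphi_l$, where the $\theta_l$ are independent, uniform on $\{-s,s\}$ and independent of $c$, with $s=1/(2\sqrt T)$. Then $f_1=\Sigma^\gamma w$ for some $w$ with $\|w\|_\cH^2\le ds^2/\eta_d^{1+2\gamma}\le\frac14$. Thus $f_1\in\mathcal B_\gamma$ and $|f_1|\le\frac12$. We bound the regret averaged over $\theta$.

Let $\mathcal D$ consist of $T$ independent observations $(X_i,f_1(X_i)+e_{i,1})$. Let $X$ be an independent covariate and put $W=f_1(X)$. Define
\[
\rho(u)=\E\min\Big\{\E[(W-u)_+|\mathcal D,X],\ \E[(u-W)_+|\mathcal D,X]\Big\}.
\]
Put $u_c=\max_{b\ge2}c_b-c_1$. Pulling arm 1 at $X$ costs $(u_c-W)_+$, and pulling any other arm costs at least $(W-u_c)_+$. Revealing $c$, and increasing the number of past observations to $T$, can only lower the Bayes risk of a round. Since $c$ is independent of $(\theta,\mathcal D,X)$,
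\begin{equation}\label{eq:bayes}
\E R_T\ge T\,\E\rho(u_c).
\end{equation}

For a square-integrable variable $W'$, the minimum of $\E(W'-u)_+$ and $\E(u-W')_+$ is the first term when $u\ge\E W'$ and the second otherwise. Its integral over $u$ is therefore $\Var(W')/2$. By orthonormality of the $\varphi_l$,
\[
\int\rho(u)\,du=\tfrac12\E\Var(W|\mathcal D,X)=\tfrac12\sum_{l\le d}\E\Var(\theta_l|\mathcal D).
\]
Given the other coordinates of $\theta$, the two laws of $\mathcal D$ corresponding to $\theta_l=\pm s$ have Kullback--Leibler divergence $2Ts^2=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The posterior probability $\pi$ of $\theta_l=s$, given $\mathcal D$ and the other coordinates, thus satisfies $\E\min\{\pi,1-\pi\}\ge\frac14$. Hence $\E\Var(\theta_l|\mathcal D)\ge4s^2\E[\pi(1-\pi)]\ge s^2/2$. With $r=\sqrt{d_T/T}$, we conclude that
\begin{equation}\label{eq:area}
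\int\rho(u)\,du\ge\frac d{16T}\ge\frac{r^2}{32}.
\end{equation}

(i) The function $\rho$ vanishes outside $[-\frac12,\frac12]$. It is even, because the prior and the errors are symmetric. On $[0,\frac12]$, the density of $u_c$ is at least $\frac12\PP(\max_{b\ge2}c_b\ge-\frac12)\ge\frac38$. By \eqref{eq:bayes} and \eqref{eq:area}, $\E R_T\ge3d_T/512\ge d_T/200$.

(ii) The fourth moment bound for Rademacher sums gives
\[
\E W^4\le3s^4\int\Big(\sum_{l\le d}\varphi_l^2\Big)^2dP_X\le\frac{3\kappa_4r^4}{16}.
\]
Also $\rho(u)\le\E(|W|-|u|)_+\le\E W^4/|u|^3$. With $K=\sqrt{12\kappa_4}$, the integral of $\rho$ over $|u|>Kr$ is at most $r^2/64$. By \eqref{eq:area}, its integral over $|u|\le Kr$ is at least $r^2/64$.

Choose $v\in[-\frac12,\frac12]$ with $\PP(|c_1-v|\le r)\ge\omega_1(r)/2$. Draw $c_2$ independently and uniformly from the interval $v\pm(K+1)r$. Since $d_T\le\lceil\sqrt T\rceil$, this interval lies in $[-1,1]$ for $T\ge T_0$. Then
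\[
\E\rho(c_2-c_1)\ge\frac{\omega_1(r)}2\cdot\frac{r^2/64}{2(K+1)r}=\frac{r\,\omega_1(r)}{256(K+1)}.
\]
By \eqref{eq:bayes}, some fixed $c_2$ and $\theta$ satisfy the claimed bound. \qed

\subsection{Proof of Proposition~\ref{prop:order}}
Fix $c_2\in[0,1]$. For $z\in[0,1]$, let $\PP_z$ and $R(z)$ be the law of the data and the expected regret when $c_1=c_2-z$. In this instance $\mu_1(x)-\mu_2(x)=x-z$. Put $h=T^{-1/3}\le\frac14$ and take $z\in[0,\frac12]$. Let $N$ be the number of pulls of arm 1 in the rounds with $X_t\le z+h$, and let $A=\{N\ge Th/8\}$.

Under $\PP_{z+2h}$ each such pull costs at least $h$, so
\[
R(z+2h)\ge h\,\E_{z+2h}N\ge\frac{Th^2}8\,\PP_{z+2h}(A).
\]
At least $Th/4$ rounds have $X_t\in[z+h/2,z+h]$. Under $\PP_z$, pulling arm 2 in one of them costs at least $h/2$, so $R(z)\ge(Th^2/16)\PP_z(A^c)$.

For the data from the rounds with $X_t\le z+h$, the Kullback--Leibler divergence of $\PP_{z+2h}$ with respect to $\PP_z$ is $\mathrm{KL}=2h^2\E_{z+2h}N\le2hR(z+2h)$. The Bretagnolle--Huber inequality \citep[Theorem 14.2]{LS20} states that $\PP_{z+2h}(A)+\PP_z(A^c)\ge\frac12e^{-\mathrm{KL}}$. Hence
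\[
R(z)+R(z+2h)\ge\frac{Th^2}{32}\exp\{-2hR(z+2h)\}.
\]
Either $R(z+2h)\ge1/h=T^{1/3}$, or the exponential is at least $e^{-2}$. In both cases $R(z)+R(z+2h)\ge T^{1/3}/(32e^2)$. The pair $(c_2,c_2-c_1)$ has density $\frac14$ on $[0,1]^2$, so integrating over $z\in[0,\frac12]$ and $c_2\in[0,1]$ completes the proof. \qed

\end{document}
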